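\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathcal Q}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{Safe-by-Design Control for Tree-Structured Robots:\\
Approximation Schemes Polynomial in the Number of Joints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety-critical controller must respect position, velocity and input limits together. Grid methods can test whether several zeroing control barrier functions (ZCBFs) conflict, and can compute the largest safe set, but their cost is exponential in the number $n$ of joints. In this paper, we avoid this cost for rigid robots without kinematic loops, when the data are polynomially bounded and each constraint acts on one link. First, we decide up to a tolerance $\eps$ whether given ZCBFs conflict under input limits, in time polynomial in $n$ and $1/\eps$. Second, we consider fully actuated robots whose spare torque and normalized dynamics obey bounds independent of $n$. For these we construct a sampled-data filter that is safe from every state that is viable with margin $\eps$. It uses $(n/\eps)^{O(\eps^{-1/2}\log(1/\eps))}$ operations per sample, which is polynomial in $n$ for fixed $\eps$. Under the exponential time hypothesis, the power $1/2$ cannot be lowered for branching robots among obstacles. For general Euler-Lagrange systems, both problems are NP-hard at a fixed $\eps$. The exponents are large, so these are complexity results and not real-time methods.
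\end{abstract}

\section{Introduction}

Humanoids, hands and hyper-redundant arms are bringing machines with many joints close to people. Every joint has a limited range, speed and torque, and every link has regions that it must avoid. A safety guarantee has to cover all of these limits at once, over a state space that grows with each added joint.

Zeroing control barrier functions (ZCBFs) turn state constraints into linear conditions on the input \cite{Ames}. When the input is bounded, these conditions may conflict. Shaw Cortez and Dimarogonas \cite{SD} constructed non-conflicting ZCBFs for Euler-Lagrange systems with box constraints, and other constraint classes are treated in \cite{BP,AAC}. The discussion in \cite{SD} identifies a trade-off. A design from norm bounds scales well but is conservative. Their algorithm is less conservative but searches the configuration space, and a direct test would search the whole safe set. Here we ask whether this trade-off is inherent.

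Existing methods leave the question open. Tan and Dimarogonas \cite{TD} verify or falsify non-conflict on a grid, and note that exponential growth confines the method to low dimensions. Sum-of-squares certificates \cite{Dai} and vertex conditions \cite{MTA} give sufficient tests. The least conservative safe set is the viability kernel, which is also computed on grids \cite{SP,MBT}. The decomposition in \cite{Chen} needs self-contained subsystems, which inertial coupling generally rules out. For manipulators, the kernel can be learned from locally optimal trajectories \cite{VBOC,Lunardi}, without a worst-case bound on error and cost. The kinodynamic approximation schemes of \cite{DX} are polynomial in the accuracy for a fixed number of joints.

In this paper, we show that the answer depends on the mechanism behind the equations. For general Euler-Lagrange systems, testing for conflict and approximating the kernel are both NP-hard. For kinematic trees with polynomially bounded data and constraints on single links, we give a conflict test that is polynomial in the number of joints and in the inverse tolerance. Under full actuation and uniform bounds on the dynamics, we also approximate the kernel at any fixed margin in polynomial time, and enforce it with a sampled-data controller. Under the exponential time hypothesis, the exponent of this second scheme is optimal up to logarithmic factors. To our knowledge, these are the first guarantees for either problem that are polynomial in the number of joints of a robot with coupled nonlinear dynamics. Kinematic loops and general self-collision constraints are not covered.

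The method is dynamic programming along the robot instead of along time. Two parts of a robot interact only through the motion and the force at the joint between them, as in the recursive dynamics of \cite{H80}. Gridding a problem with such a tree structure is classical; see \cite{BM} and its references. Kinematic sparsity has also been used to shrink semidefinite relaxations in planning \cite{KLY}. Safety raises two further difficulties. Non-conflict has the form ``for every state there is an input''. We remove this alternation by duality, as is done in \cite{Dai}, but in variables that preserve the tree. Viability concerns an infinite horizon and measurable inputs. We replace these by a braking plan whose length is independent of the number of joints. That step builds on time scaling \cite{H84,VBOC} and on the idea of second-order discretization for commuting input fields \cite{Veliov}. Keeping a plan in reserve follows \cite{WZ,Bastani}.

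\emph{Notation}: For vectors and $4\times4$ matrices, $|\cdot|$ is the largest absolute entry. For $n\times n$ matrices and for derivatives, it is the induced operator norm. The sum of the absolute entries is $|\cdot|_1$. We write $k\succeq i$ if link $k$ is link $i$ or one of its descendants, and $k\prec i$ if it is a strict ancestor of $i$.

\section{Background}

\subsection{Control Barrier Functions}

Let $\dot x=F(x,u)$ be affine in $u\in\U$. Given barrier functions $b_1,\dots,b_p$ and extended class-$\K$ functions $\beta_j$, define the \emph{margin}, as in \cite{TD}, by
\begin{equation}\label{eq:margin}
m(x)=\max_{u\in\U}\ \min_{j}\ \big[\nabla b_j(x)^TF(x,u)+\beta_j(b_j(x))\big].
\end{equation}
The ZCBF conditions $\dot b_j\ge-\beta_j(b_j)+\eta$ have a common solution in $\U$ exactly when $m(x)\ge\eta$. A positive $\eta$ leaves room for disturbances and sampling. The design of \cite{SD} uses the $2n$ functions
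\begin{equation}\label{eq:SD}
-v_i+\gamma\alpha(q_{\max,i}-q_i),\qquad v_i+\gamma\alpha(q_i-q_{\min,i}),
\end{equation}
with $\beta_j=\nu\beta$, and gives sufficient conditions on $\gamma$ and $\nu$ for $m\ge\eta$.

\subsection{System Dynamics}

The robot has a fixed base, labelled $0$, and rigid links $1,\dots,n$. Joint $i$ is revolute or prismatic and attaches link $i$ to its parent $\pi(i)<i$. The pose of link $i$ is a homogeneous matrix $P_i\in SE(3)$. Its pose relative to the parent is $E_i=E_i^0\exp(q_iS_i)$, where $E_i^0\in SE(3)$ and $S_i\in\mathfrak{se}(3)$. Let $\Theta_i=\int\xi\xi^T\,dm$, where $\xi\in\R^4$ runs over the points of link $i$ in homogeneous body coordinates. Let $\Gamma$ be the $4\times4$ matrix with last column $(-g_0,0)$ and zeros elsewhere, where $g_0\in\R^3$ is gravity. Note that $\Gamma E_i=\Gamma$.

Put $v=\dot q$, $a=\ddot q$, and
\[
V_i=\dot P_i,\qquad A_i=\ddot P_i+\Gamma,\qquad W_i=\sum_{k\succeq i}P_i^{-1}P_k\Theta_kA_k^T .
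\]
Since $\partial P_k/\partial q_i=P_iS_iP_i^{-1}P_k$ for $k\succeq i$, d'Alembert's principle gives the recursive dynamics \cite{H80}
\begin{subequations}\label{eq:rec}
\begin{align}
P_i&=P_{\pi(i)}E_i,\label{eq:P}\\
V_i&=V_{\pi(i)}E_i+v_iP_iS_i,\label{eq:V}\\
A_i&=A_{\pi(i)}E_i+a_iP_iS_i+2v_iV_iS_i-v_i^2P_iS_i^2,\label{eq:A}\\
W_i&=\Theta_iA_i^T+\textstyle\sum_{l:\,\pi(l)=i}E_lW_l,\label{eq:W}\\
u_i&=\big(\operatorname{tr}(P_iS_iW_i)+\iota_ia_i+f_iv_i\big)/\tau_i,\label{eq:u}
\end{align}
\end{subequations}
with $P_0=I$, $V_0=0$ and $A_0=\Gamma$. Here $\iota_i\ge0$ is a rotor inertia, $f_i\ge0$ is a friction coefficient, and $\tau_i>0$ is the unit of the $i$th input. Eliminating the matrices gives
\begin{equation}\label{eq:EL}
M(q)\dot v+c(q,v)+Dv+g(q)=u,
\end{equation}
where $c$ is quadratic in $v$ and $D=\operatorname{diag}(f_i/\tau_i)$. We also write this as $\dot x=F(x,u)$ with $x=(q,v)$.

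The joint positions range over a box $\Q$. We scale each coordinate and each input so that the velocity and input boxes are
\[
\V=[-1,1]^n,\qquad \U=\textstyle\prod_i[-\bar u_i,\bar u_i],\quad \bar u_i\in\{0,1\}.
\]
A joint with $\bar u_i=0$ is passive. The next assumption fixes the size of an instance.

\begin{assumption}\label{as:size}
A number $R\ge\max\{n,2\}$ is given that bounds $|E_i^0|$, $|S_i|$, $|\Theta_i|$, $|\Gamma|$, $\iota_i$, $f_i$ and $1/\tau_i$. It also bounds $|q|$ and $|M(q)^{-1}|$ on $\Q$, and the number of constraint and barrier functions.
\end{assumption}

A family of robots has \emph{polynomially bounded data} if $R=n^{O(1)}$. We write $\poly$ for any bound $R^{O(1)}$ with an absolute exponent. An \emph{operation} is an arithmetic operation, a comparison, or an evaluation of $E_i$ or of one of the given functions or its gradient. The model and the sampled states are known exactly, and computation delay is ignored.

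\subsection{Problem Formulation}

Let $y_i=(q_i,v_i,P_i,V_i)$ be the state of link $i$. Fix an \emph{aggregate} $s=\sum_{i=1}^ns_i(y_i)\in\R^r$, where $0\le r\le R$. The kinetic energy and the centre of mass are examples.

\begin{definition}\label{def:linkwise}
A function of $x$ is \emph{link-wise} if it is given as $\varphi(y_i,s)$ for one link $i$. We require that $\varphi$, the maps $s_i$, and their gradients are bounded by $R$ and are $R$-Lipschitz.
\end{definition}

Only the values that the robot attains matter, so a smooth function can be cut off to meet these bounds. The class contains \eqref{eq:SD} for $\alpha$ with Lipschitz derivative. It also contains smooth obstacle and speed barriers for each link, and barriers built from the kinetic energy. Note that $y_i$ depends on all joints between the base and link $i$.

For link-wise functions $h_k$, let
\[
\D_\eps=\{x\in\Q\times\V:\ h_k(x)\ge-\eps\text{ for all }k\}.
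\]
The set $\D_0$ is the region on which the ZCBF conditions are required. In this problem $\Q\times\V$ serves only as a bounding box.

\begin{problem}\label{pr:conflict}
Given link-wise $b_j$ and $h_k$, functions $\beta_j$ that are $R$-Lipschitz on $[-R,R]$, and numbers $\eta\in\R$ and $\eps\in(0,1)$, either certify that $m>\eta$ on $\D_0$, or return $x\in\D_\eps$ with $m(x)\le\eta+\eps$.
\end{problem}

In the second problem no barrier functions are prescribed. Put $p_i(q)=(q_i,P_i(q))$. The position constraints are
\[
w_j(q)=\varphi_j\big(p_{i(j)}(q)\big)\ge0 .
\]
They include the joint limits $q_i-q_{\min,i}\ge0$ and $q_{\max,i}-q_i\ge0$ that define $\Q$. The others may describe nonconvex obstacles.

\begin{definition}
A solution of \eqref{eq:EL} with measurable input has \emph{margin} $\eps\ge0$ if
\[
w_j(q(t))\ge\eps,\qquad |v(t)|\le1-\eps,\qquad |u(t)|\le1-\eps
\]
for all $j$ and all $t\ge0$. It is \emph{safe} if it has margin $0$. The set of initial states of solutions with margin $\eps$ is $\K_\eps$.
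\end{definition}

We use this definition for fully actuated robots. The set $\K_0$ is the viability kernel, outside which no controller is safe.

\begin{problem}\label{pr:kernel}
Given $x$ and $\eps>0$, accept if $x\in\K_\eps$ and reject if $x\notin\K_0$. Either answer is allowed for other states.
\end{problem}

\section{Proposed Solution}

We first state the results. We then reduce both problems to equations that couple only neighbouring links, and finally construct the controller.

\subsection{Main Results}

\begin{theorem}\label{th:conflict}
Under Assumption~\ref{as:size}, Problem~\ref{pr:conflict} can be solved in $(R/\eps)^{O(r+1)}$ operations, where the constant in the exponent is absolute. For polynomially bounded data and fixed $r$, this is polynomial in $n$ and $1/\eps$.
\end{theorem}

Theorem~\ref{th:conflict} allows passive joints and needs no assumption on control authority. For the kernel we need a quantitative version of the authority assumption of \cite{SD}, together with bounds on the dynamics.

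\begin{assumption}\label{as:reg}
All $\bar u_i$ equal $1$, and a number $B\ge1$ is given such that:
\begin{enumerate}
\item[(i)] At all states within distance $1$ of $\Q\times\V$, the maps $M$, $M^{-1}$, $c$, $g$ and their first two derivatives are bounded by $B$. So are the first two derivatives of each $p_i$.
\item[(ii)] Each $\varphi_j$ is $B$-Lipschitz, and $|g_i(q)|+D_{ii}\le1-1/B$ for all $i$ and all $q\in\Q$.
\end{enumerate}
\end{assumption}

Section~\ref{sec:uniform} gives physical conditions under which $B$ does not depend on $n$.

\begin{theorem}\label{th:kernel}
Let Assumptions~\ref{as:size} and~\ref{as:reg} hold. There are constants $c_0,\eps_0,C>0$, depending only on $B$, such that the following holds for $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] Problem~\ref{pr:kernel} can be solved in at most
\begin{equation}\label{eq:cost}
(R/\eps)^{C\eps^{-1/2}\log(1/\eps)}
\end{equation}
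operations.
\item[(b)] From every accepted state, and so from all of $\K_\eps$, Algorithm~\ref{alg} produces a safe solution for every sequence of nominal inputs in $\U$. It holds each input for the period $T=c_0\sqrt\eps$, and its cost per sample is at most \eqref{eq:cost}.
\item[(c)] A nominal input is applied unchanged whenever holding it for one period keeps all $w_j\ge\eps$ and $|v|\le1-\eps$, and ends in $\K_\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that the only position constraints are joint limits, and that every joint range has length at least $1/B$. Then every point of $\K_0$ lies within $O(\eps)$ of $\K_\eps$, with a constant depending only on $B$. To see this, slow a safe solution by the constant factor $1-C'\eps$. By \eqref{eq:scale} below, this leaves an input margin of at least $C'\eps/B$. Then contract each joint range affinely about its midpoint, moving its ends inward by $\eps$. This changes $q$, $v$, $a$, and hence $u$, by $O(\eps)$ independently of $C'$. A large enough $C'$ leaves margin $\eps$.
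\end{remark}

The third theorem shows the limits of these results. It uses the exponential time hypothesis (ETH), and it counts ordinary bit operations.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] Under ETH, no algorithm solves Problem~\ref{pr:kernel} in time $2^{o(n+\eps^{-1/2})}(R/\eps)^{O(1)}$. This holds for trees of depth three with prismatic joints, piecewise linear obstacle constraints, and $B=1$. In particular, the power $1/2$ in \eqref{eq:cost} cannot be lowered.
\item[(b)] Suppose \eqref{eq:EL} is not required to come from a kinematic tree. Then Problems~\ref{pr:conflict} and~\ref{pr:kernel} are NP-hard for a fixed $\eps$. This holds with $M=I$, an explicit potential, only box constraints, and the bounds of Assumption~\ref{as:reg} on $M$, $c$, $D$, $g$ with an absolute $B$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:lower} is proved by the examples in Section~\ref{sec:examples}.

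\subsection{Analysis}

\subsubsection{Local Systems}

Consider a rooted tree in which every node has at most two children. A \emph{local system} of width $d$ and size $\Lambda\ge2$ gives each node a variable in a box contained in $[-\Lambda,\Lambda]^d$. Each node has at most $\Lambda$ constraints $\phi\le0$. Each $\phi$ is $\Lambda$-Lipschitz and involves only the node, its parent and its children. An equation counts as two inequalities. A \emph{$\sigma$-solution} is a point of the boxes at which every $\phi\le\sigma$. The next lemma is standard (compare \cite{BM}).

\begin{lemma}\label{lem:dp}
For $\sigma\in(0,1)$, one can either find a $\sigma$-solution or certify that no exact solution exists, using $(\Lambda/\sigma)^{O(d)}$ operations and constraint evaluations per node.
\end{lemma}

\begin{proof}
Place a grid of spacing at most $\sigma/\Lambda$ in each box. Rounding an exact solution gives a $\sigma$-solution on the grid, so it suffices to search the grid. Work from the leaves to the root. Mark a pair of values for a node and its parent if there are values for the children such that the node's constraints hold within $\sigma$ and each child's pair is marked. Store one such choice. The root is treated in the same way, without a parent. By induction, a pair is marked exactly when it extends to a grid $\sigma$-solution of all constraints in the node's subtree. Each node requires a search over at most four grids.
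\end{proof}

To apply the lemma we insert \emph{frames} into the robot. A frame is a massless node welded to its parent, with $E_i=I$ and $S_i=\Theta_i=0$. It has no input. In place of \eqref{eq:u} it has the equation $(q_i,v_i,a_i)=(q_{\pi(i)},v_{\pi(i)},a_{\pi(i)})$, where these values are zero at the base. Frames do not change the dynamics. With $O(R)$ nodes in total, we can arrange that each node has at most two children and carries at most one barrier function.

Rounding errors could in principle grow exponentially along the tree. Rigidity prevents this.

\begin{lemma}\label{lem:stable}
Let $x\in\Q\times\V$ and $|a|\le\poly$. The matrices defined by \eqref{eq:P}--\eqref{eq:W} are bounded by $\poly$. If other matrices and an input $u$ satisfy \eqref{eq:rec} for the same $(x,a)$ with residuals at most $\sigma$, then those matrices are within $\poly\cdot\sigma$ of the exact ones, and
\[
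|M(q)a+c(q,v)+Dv+g(q)-u|\le\poly\cdot\sigma .
\]
\end{lemma}

\begin{proof}
Each $E_i$ is a rigid displacement with translation $O(R^2)$. A product of them along a path is a rigid displacement with translation $O(R^3)$, so its entries are bounded by $\poly$. Unroll each of the four matrix recursions. The unknown becomes a sum of $O(R)$ source terms, each multiplied by one such product. The sources are base values, or are linear in the matrices of the preceding recursions with coefficients bounded by $\poly$. There are four stages, so all matrices are bounded by $\poly$. The errors satisfy the same linear recursions with the residuals as additional sources, so they are bounded by $\poly\cdot\sigma$. The last claim follows from \eqref{eq:u}.
\end{proof}

We use two further devices. A sum over all nodes is made local by storing at each node the partial sum over its subtree. A value at the root is made available everywhere by copying it from parent to child. In both cases, and for the copies at frames, residuals accumulate only additively.

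\subsubsection{Non-Conflicting ZCBFs}

The maximum in \eqref{eq:margin} is a linear program whose matrix contains $M^{-1}$ and is generally dense. We therefore dualize before eliminating the recursion.

Let $Y$ collect the \emph{kinematic variables}: at each node, $y_i$, a partial sum of the aggregate, and a copy of its total. They are determined by $x$ through \eqref{eq:P}, \eqref{eq:V}, and the sum and copy equations. Denote their exact values by $Y(x)$. We let the joint variables in $Y$ range over $\Q\times\V$, and the remaining entries over a box of size $\poly$ that contains all exact values.

\begin{lemma}\label{lem:dual}
There are $\Lambda=\poly$ and explicit functions $\psi_i$, one for each node, such that for all $x\in\Q\times\V$,
\begin{equation}\label{eq:dual}
m(x)=\min\Big\{\sum_i\psi_i(Y(x),\mu,\lambda):\ \mu\ge0,\ \sum_j\mu_j=1,\ |\lambda|\le\Lambda\Big\}.
\end{equation}
Each node holds $O(r+1)$ components of $(Y,\mu,\lambda)$. The function $\psi_i$ involves only the components held by $i$ and its neighbours. It is bounded by $\poly$ and is $\poly$-Lipschitz for $Y$ in its box, $\mu\in[0,1]^p$ and $|\lambda|\le\Lambda$.
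\end{lemma}

\begin{proof}
Let $Z$ collect the \emph{dynamic variables}: $a_i$, $u_i$, $A_i$, $W_i$, the partial sums of $\dot s$, and the copies of its total. Write $e(Y,Z)=0$ for the equations \eqref{eq:A}--\eqref{eq:u}, the base conditions, and the sum and copy equations for these variables. Since
\[
\dot y_i=(v_i,\ a_i,\ V_i,\ A_i-\Gamma),
\]
the map $e$ is affine in $Z$. By the chain rule, $\dot b_j+\beta_j(b_j)$ is a function $\ell_j(Y,Z)$ that is affine in $Z$ and involves only the node carrying $b_j$.

Fix $x$ and put $Y=Y(x)$. For each $u\in\U$, the equation $e=0$ has a unique solution $Z(x,u)$ with input $u$. It is bounded by some $\rho=\poly$, by Lemma~\ref{lem:stable} and $|M^{-1}|\le R$. Let $\mathcal Z$ be the box in which $u\in\U$ and all other entries lie in $[-\rho,\rho]$.

Take any $Z\in\mathcal Z$, with input $u$. The last estimate of Lemma~\ref{lem:stable} and the bound on $M^{-1}$ show that its acceleration is within $\poly\cdot|e(Y,Z)|$ of that of $Z(x,u)$. The exact matrices are affine in $a$ with coefficients bounded by $\poly$. The matrix estimate of the same lemma therefore gives
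\[
|Z-Z(x,u)|\le\poly\cdot|e(Y,Z)| .
\]
Hence $\min_j\ell_j(Y,Z)\le m(x)+\Lambda|e(Y,Z)|_1$ on $\mathcal Z$, for some $\Lambda=\poly$. Equality holds at $Z(x,u)$ when $u$ is optimal in \eqref{eq:margin}. Thus
\[
m(x)=\max_{Z\in\mathcal Z}\big[\min_j\ell_j-\Lambda|e|_1\big]
=\max_{Z\in\mathcal Z}\ \min_{\mu,\lambda}\ L,\qquad L=\sum_j\mu_j\ell_j+\lambda^Te,
\]
with $\mu$ and $\lambda$ as in \eqref{eq:dual}. The function $L$ is affine in $Z$ and in $(\mu,\lambda)$, and both range over compact convex sets. By the minimax theorem, the maximum and minimum can be exchanged.

Write $L=L_0+\sum_kL_kZ_k$, and let $\rho_k$ be the half-width of $\mathcal Z$ in coordinate $k$. Then
\[
\max_{Z\in\mathcal Z}L=L_0+\sum_k\rho_k|L_k| .
\]
Store each multiplier at the node of its equation or barrier function. Let $\psi_i$ be the part of $L_0$ that comes from node $i$, plus the terms $\rho_k|L_k|$ for the coordinates held by $i$. Such a coordinate appears only in expressions at $i$ and its neighbours. Its coefficients there involve only the kinematic variables of $i$ and of its children. This proves locality. The bounds follow from Definition~\ref{def:linkwise} and Assumption~\ref{as:size}.
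\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conflict}]
Form a local system with variables $Y$, $\mu\in[0,1]^p$, $\lambda$, and the partial sums of the $\mu_j$ and of the $\psi_i$. Its constraints are the kinematic equations, the partial-sum equations, all $h_k\ge0$, and, at the root, $\sum_j\mu_j=1$ and $\sum_i\psi_i\le\eta$. It has width $O(r+1)$ and size $\poly$. By Lemma~\ref{lem:dual}, it has an exact solution if and only if some $x\in\D_0$ has $m(x)\le\eta$.

Apply Lemma~\ref{lem:dp}. If it reports that there is no exact solution, then $m>\eta$ on $\D_0$. Otherwise, let $x\in\Q\times\V$ be the joint state of the returned $\sigma$-solution. By Lemma~\ref{lem:stable}, $Y$ is within $\poly\cdot\sigma$ of $Y(x)$. Also, $\mu$ is within $\poly\cdot\sigma$ of a point of the simplex. Substituting that point into \eqref{eq:dual} gives $m(x)\le\eta+\poly\cdot\sigma$. Likewise $h_k(x)\ge-\poly\cdot\sigma$. Taking $\sigma=\eps/\poly$ proves the theorem.
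\end{proof}

\begin{corollary}
Consider the functions \eqref{eq:SD} and a list of at most $R$ gain pairs $(\gamma,\nu)$, each with its own domain and each meeting the bounds of Problem~\ref{pr:conflict} with $r=0$. Under Assumption~\ref{as:size}, a sublist can be computed in $(R/\eps)^{O(1)}$ operations with two properties. Every retained pair has $m>\eta$ on $\D_0$. Every pair with $m>\eta+\eps$ on $\D_\eps$ is retained.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:conflict} to each pair, and retain those that are certified.
\end{proof}

The gains can thus be chosen by the true feasibility condition, up to $\eps$, without gridding the configuration space.

\subsubsection{Short Braking Plans}

For the rest of Section~3, Assumption~\ref{as:reg} holds and $\eps\le1/(2B)$. We put $T=c_0\sqrt\eps$ and $t_k=kT$. The constants $C$, and those in $O(\cdot)$, depend only on $B$. They do not depend on $c_0$ once it is small enough, and $c_0$ is chosen last.

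A small input margin allows a little braking, and braking frees more input. This makes the stopping time logarithmic in the margin.

\begin{lemma}\label{lem:stop}
From every $x\in\K_\eps$ there is a solution with all $w_j\ge\eps$, $|v|\le1-\eps$ and $|u|\le1-\eps/2$ that is at rest for all $t\ge t_*=2B^2\log(1+1/(B\eps))$.
\end{lemma}

\begin{proof}
Take a solution $(q,v,u)$ with margin $\eps$. Consider $q(\theta(t))$, where $\theta(0)=0$ and
\[
\dot\theta(t)=1-B\eps\big(e^{t/(2B^2)}-1\big),\qquad 0\le t\le t_* .
\]
The rate $\dot\theta$ decreases from $1$ to $0$. The initial state and the position and velocity margins are therefore preserved. Since $c$ is quadratic in $v$, the required input is
\begin{equation}\label{eq:scale}
\tilde u=\dot\theta^2u+(1-\dot\theta^2)g+\dot\theta(1-\dot\theta)Dv+\ddot\theta Mv ,
\end{equation}
with the original solution evaluated at $\theta(t)$. Use $\dot\theta(1-\dot\theta)\le1-\dot\theta\le1-\dot\theta^2$ and $\eps\le1/(2B)$ to obtain
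\[
|\tilde u|\le\dot\theta^2(1-\eps)+(1-\dot\theta^2)\Big(1-\frac1B\Big)+B|\ddot\theta|
\le1-\eps-\frac{1-\dot\theta}{2B}+B|\ddot\theta| .
\]
Our choice of $\theta$ gives $B|\ddot\theta|=\eps/2+(1-\dot\theta)/(2B)$, so $|\tilde u|\le1-\eps/2$. After $t_*$, hold the robot with $u=g(q)$.
\end{proof}

Let $N=\lceil t_*/T\rceil+1$. Superscripts will index sampling instants.

\begin{definition}
A \emph{plan from $x$ with tolerance $\delta$} consists of states $x^0,\dots,x^N\in\Q\times\V$ and inputs $u^0,\dots,u^{N-1}$ such that, for all $k$ and $j$:
\begin{enumerate}
\item[(P1)] $|x^0-x|\le\delta$ and $|v^N|\le\delta$;
\item[(P2)] $\big|x^{k+1}-x^k-\frac T2\big(F(x^k,u^k)+F(x^{k+1},u^k)\big)\big|\le\delta T$;
\item[(P3)] $|v^k|\le1-\eps/2$ and $|u^k|\le1-\eps/2$;
\item[(P4)] $\varphi_j\ge\eps-\delta$ on the segment from $p_{i(j)}(q^k)$ to $p_{i(j)}(q^{k+1})$.
\end{enumerate}
\end{definition}

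Averaging the input over each period can cause position errors of order $T$. That would force about $1/\eps$ steps. Averaging its integral instead gives order $T^2$.

\begin{lemma}\label{lem:plan}
There is $C_1\ge1$, depending only on $B$, such that for small $c_0$ every $x\in\K_\eps$ has a plan with tolerance $C_1T^2$.
\end{lemma}

\begin{proof}
Take the solution of Lemma~\ref{lem:stop}, and write \eqref{eq:EL} as $\dot v=\mathfrak f(q,v)+G(q)u$ with $G=M^{-1}$.

\emph{Inputs.} Let $J(t)=\int_0^tu$, extended to $t<0$ as an odd function. Let $J^k$ be the mean of $J$ over $[t_k-T/2,t_k+T/2]$, so that $J^0=0$. Define $u^k=(J^{k+1}-J^k)/T$. This is an average of values of $u$, so $|u^k|\le1-\eps/2$. Let $\hat u=u^k$ on $[t_k,t_{k+1})$, and put
\[
\zeta_1(t)=\int_0^t(u-\hat u),\qquad \zeta_2(t)=\int_0^t\zeta_1 .
\]
We have $\zeta_1(t_k)=J(t_k)-J^k$, so $\zeta_1=O(T)$ uniformly in time. The function $\int_0^t\hat u$ interpolates the values $J^k$ linearly. For $k\ge1$, its integral over $[0,t_k]$ is
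\[
T(J^1+\dots+J^{k-1})+\tfrac T2J^k=\int_{T/2}^{t_k-T/2}J+\tfrac T2J^k .
\]
It follows that
\[
\zeta_2(t_k)=\int_0^{T/2}J+\int_{t_k-T/2}^{t_k}(J-J^k)=O(T^2).
\]
Hence $\zeta_2=O(T^2)$ uniformly in time.

\emph{States.} Put $v^\circ=v-G(q)\zeta_1$ and
\[
H(t)=\partial_v\mathfrak f(q,v)\,G(q)-\tfrac{d}{dt}G(q).
\]
By Assumption~\ref{as:reg}, $H$ is bounded by $C$ and is $C$-Lipschitz in $t$. Taylor's formula gives, almost everywhere,
\[
\dot v^\circ=\mathfrak f(q,v^\circ)+G(q)\hat u+H\zeta_1+O(T^2).
\]
Define $\hat x=\big(q-G(q)\zeta_2,\ v^\circ-H\zeta_2\big)$. Then $\hat x(0)=x$ and $\hat x=(q,v^\circ)+O(T^2)$. On differentiating, the first component gives $v^\circ+O(T^2)$, and the term $H\zeta_1$ cancels in the second. Thus
\[
\dot{\hat x}=F(\hat x,\hat u)+O(T^2).
\]
Set $x^k=\hat x(t_k)$. On one period, $\hat x$ stays within $O(T^3)$ of the exact solution from $x^k$ with constant input $u^k$. That solution has a bounded third derivative, so it satisfies the trapezoidal rule with error $O(T^3)$. This proves (P2).

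\emph{Constraints.} For $k\ge1$ and $|t-t_k|\le T/2$,
\[
v(t)=v(t_k)+(t-t_k)\,\mathfrak f(x(t_k))+G(q(t_k))\big(J(t)-J(t_k)\big)+O(T^2).
\]
The mean of the right side is $v^\circ(t_k)+O(T^2)$. So $v^k$ is within $O(T^2)$ of the mean of $v$ over this window. This proves (P3) for small $c_0$. It also proves (P1), because the last window lies after $t_*$.

Finally, $t\mapsto p_i(q(t))$ has a $C$-Lipschitz derivative, so on each period it lies within $O(T^2)$ of its linear interpolant. Also $q^k=q(t_k)+O(T^2)$. These facts give (P4), and they give $q^k\in\Q$ for small $c_0$.
\end{proof}

From now on, $\delta=C_1T^2=C_1c_0^2\eps$.

\begin{lemma}\label{lem:search}
There is a procedure \textsc{Plan}$(x')$ that uses $(R/\eps)^{O(N)}$ operations and either returns a plan from $x'$ with tolerance $3\delta$ or fails. It does not fail if $x'$ is within $\delta$ of a point of $\K_\eps$.
\end{lemma}

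\begin{proof}
Let node $i$ hold the entire history of joint $i$. For every $k$ it holds $q_i^k$, $v_i^k$ and $u_i^k$, in the boxes given by $\Q$ and (P3). It also holds two accelerations $a_i^{k,-}$ and $a_i^{k,+}$, and two copies of $(P_i,V_i,A_i,W_i)$, in boxes of size $\poly$.

Impose \eqref{eq:rec} for $(x^k,a^{k,-},u^k)$ and for $(x^{k+1},a^{k,+},u^k)$. Written with these accelerations, (P2) separates into one condition per joint. Impose (P1), (P2) and (P4) with tolerance $2\delta$, checking (P4) at $\lceil1/\delta\rceil+1$ equally spaced points of each segment. This is a local system of width $O(N)$ and size $(R/\eps)^{O(1)}$, for $\eps$ small in terms of $B$ and $c_0$. If $x'$ is within $\delta$ of a point of $\K_\eps$, it has an exact solution by Lemma~\ref{lem:plan}.

Apply Lemma~\ref{lem:dp} with $\sigma=\delta T/(B\cdot\poly)$. By Lemma~\ref{lem:stable}, the accelerations and poses in a $\sigma$-solution are within $\poly\cdot\sigma$ of their true values. The segments in (P4) have length $O(T)$, so sampling them loses only $O(\delta T)$. For small $T$, the joint variables therefore form a plan with tolerance $3\delta$.
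\end{proof}

\subsection{Control Implementation}

A plan solves the dynamics only approximately, so it must be followed by feedback. For the steps $k\ge N$, use the reference $x^k=(q^N,0)$ and $u^k=g(q^N)$. Let $a^k$ be the acceleration at $(x^k,u^k)$. At step $k$, measure $(q,v)$ and hold the input
\begin{equation}\label{eq:track}
u=M(q)\big(a^k-2(q-q^k)-3(v-v^k)\big)+c(q,v)+Dv+g(q)
\end{equation}
for one period.

\begin{lemma}\label{lem:track}
Let $c_0$ be small enough. Given a plan from $x$ with tolerance $4\delta$, the solution from $x$ under \eqref{eq:track} is safe, including between samples.
\end{lemma}

\begin{proof}
For $u\in\U$ and $x$ within $1/2$ of $\Q\times\V$, Taylor's formula writes the state after one period as
\[
\Phi(x,u)=x+TF(x,u)+T^2\Psi(x,u),
\]
where $\Psi$ is $C$-Lipschitz. The exact flow satisfies the trapezoidal rule with error $O(T^3)$. Subtracting this from (P2) gives $|x^{k+1}-\Phi(x^k,u^k)|\le C\delta T$ along the plan. The difference is zero for the resting reference.

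Let $e=(e_q,e_v)$ be the difference between the state and the reference at step $k$. Then \eqref{eq:track} gives
\[
|u-u^k|\le C|e|,\qquad F(x,u)-F(x^k,u^k)=(e_v,\,-2e_q-3e_v).
\]
Use the norm $\|e\|=\max\{|e_v+2e_q|,|e_v+e_q|\}$, which is equivalent to $|e|$ with absolute constants. The map $e\mapsto e+T(e_v,-2e_q-3e_v)$ multiplies these two combinations by $1-T$ and $1-2T$. As long as $|e|\le1/2$ and $u\in\U$, the next error therefore satisfies
\[
\|e^+\|\le(1-T+CT^2)\|e\|+C\delta T\le(1-T/2)\|e\|+C\delta T .
\]
The initial error is at most $4\delta$, and the reference jumps once, by at most $4\delta$, at step $N$. By induction, $|e|\le C\delta$ and $|u|\le1-\eps/2+C\delta$ at every step, provided that $C\delta\le\eps/2$. This proviso holds for small $c_0$, and it ensures the two conditions just used.

During each period the input is constant, so $v$ and $p_i(q)$ have second time derivatives bounded by $C$. They lie within $CT^2$ of their linear interpolants, and hence within $C\delta$ of the planned segments. By (P3) and (P4), $|v|\le1-\eps/2+C\delta$ and $w_j\ge\eps-C\delta$ at all times. Decreasing $c_0$ once more gives safety.
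\end{proof}

\begin{algorithm}[ht]
\caption{Sampled-Data Safety Filter}\label{alg}
\begin{algorithmic}[1]
\State Run \textsc{Plan}$(x(0))$. If it fails, reject $x(0)$. Otherwise store the plan and set $k=0$.
\For{each sampling instant, with nominal input $u_{\rm nom}\in\U$}
\State Simulate one period under $u_{\rm nom}$, and compute $x'$ within $\delta$ of the endpoint.
\State Estimate, within $\eps/2$, the least value of the $w_j$ and of $1-|v|$ over this period.
\If{the estimate is at least $\eps/2$ and \textsc{Plan}$(x')$ returns a plan}
\State Apply $u_{\rm nom}$, store the new plan, and set $k=0$.
\Else
\State Apply \eqref{eq:track} for step $k$ of the stored plan, and increase $k$ by one.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:kernel}]
Fix $c_0$ as required by the lemmas, and then choose $\eps_0$ small. We have $N=O(\eps^{-1/2}\log(1/\eps))$, so the cost of \textsc{Plan} is bounded by \eqref{eq:cost}. Accept $x$ if \textsc{Plan}$(x)$ returns a plan. Lemma~\ref{lem:search} shows that every $x\in\K_\eps$ is accepted. Lemma~\ref{lem:track} shows that every accepted state lies in $\K_0$. This proves (a).

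A period in which $u_{\rm nom}$ is applied is safe because of the test. It ends within $\delta$ of $x'$, so the new plan has tolerance $4\delta$ from the true endpoint. Every uninterrupted run of \eqref{eq:track} begins with $k=0$, either at such an endpoint or at $x(0)$. It is safe by Lemma~\ref{lem:track}. The simulation can be done by Euler's method in $(R/\eps)^{O(1)}$ operations. This proves (b).

Under the hypotheses of (c), the estimate is at least $\eps/2$, and \textsc{Plan}$(x')$ succeeds by Lemma~\ref{lem:search}. The nominal input is therefore applied.
\end{proof}

\section{Examples}\label{sec:examples}

The examples are analytical. The first gives families with $B$ independent of $n$. The other two prove Theorem~\ref{th:lower}.

\subsection{Scenario 1: Robots with Uniform Bounds}\label{sec:uniform}

Let all joints be revolute. Joint $i$ has speed limit $\omega_i$ and torque limit $\kappa_i$ in physical units, so its angle is $\omega_iq_i$ and $\tau_i=\kappa_i\omega_i$ is its rated power. The ratio $\iota_i/\tau_i$ is the time that its rotor alone needs to reach full speed. Let $m_i$ be the total mass carried by the joint. Place the origin $o_i$ of link $i$ on its axis. Choose units so that all distances between these origins and the points of the links are at most $1$, and so that the $\omega_i$ sum to at most $1$ along every path from the base.

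\begin{proposition}
Suppose that, for some $b\ge1$ and all $i$,
\[
|g_0|\le b,\qquad m_i\le b\kappa_i,\qquad \sum_{k\succeq i}\tau_k\le b\kappa_i,\qquad \frac1b\le\frac{\iota_i}{\tau_i}\le b .
\]
Then Assumption~\ref{as:reg}(i) holds with $B$ depending only on $b$.
\end{proposition}

\begin{proof}
Let $X(q)$ be the position of a material point, and let $\hat e_i$ be the unit axis of joint $i$. Then $\partial_iX=\omega_i\xi_i$, where $\xi_i=\hat e_i\times(X-o_i)$ on the part carried by joint $i$, and $\xi_i=0$ elsewhere. A higher partial derivative vanishes unless all its joints lie on the path to the point. In that case it is an iterated cross product, of Euclidean length at most the product of the corresponding $\omega_i$. Summing along the path, every derivative of $X$ of positive order has norm at most $1$. The same holds for $\xi_i$ and its derivatives, and for the derivatives of the columns of $P_i$.

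Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(dm;\R^3)$. Equation \eqref{eq:u} reads
\[
u_i=(\iota_ia_i+f_iv_i)/\tau_i+\langle\xi_i,\ddot X-g_0\rangle/\kappa_i .
\]
Since $\xi_i$ is supported on a mass $m_i\le b\kappa_i$, this bounds $M$, $c$, $g$ and their derivatives.

It remains to bound $M^{-1}$, after which its derivatives are bounded as well. Suppose $|Ma|\le1$, and put
\[
\chi=\sum_k\omega_ka_k\xi_k,\qquad \chi_i=\sum_{k\succeq i}\omega_ka_k\xi_k,\qquad \alpha_i=\sum_{k\prec i}\omega_k|a_k| .
\]
On the part carried by joint $i$, the field $\chi-\chi_i$ has length at most $\alpha_i$. Row $k$ of $Ma$ satisfies
\[
\iota_ka_k+\omega_k\langle\xi_k,\chi\rangle=\tau_k(Ma)_k .
\]
Multiply by $a_k$ and sum over $k\succeq i$ to get
\[
\langle\chi_i,\chi\rangle\le\sum_{k\succeq i}\big(\tau_k|a_k|-\iota_ka_k^2\big)\le\sum_{k\succeq i}\frac{\tau_k^2}{4\iota_k}\le\frac{b^2\kappa_i}4 .
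\]
Thus $\|\chi_i\|^2\le b^2\kappa_i/4+\sqrt{m_i}\,\alpha_i\|\chi_i\|$, and so $\|\chi_i\|\le b\sqrt{\kappa_i}\,(1+\alpha_i)$. Row $i$ now gives
\[
|a_i|\le b\Big(1+\frac{\sqrt{m_i}\,\|\chi_i\|+m_i\alpha_i}{\kappa_i}\Big)\le3b^3(1+\alpha_i).
\]
For a child $l$ of $i$, it follows that $1+\alpha_l\le(1+\alpha_i)(1+3b^3\omega_i)$. Along any path, $1+\alpha_i\le e^{3b^3}$. Hence $|M^{-1}|\le3b^3e^{3b^3}$.
\end{proof}

One example is a serial arm of unit mass and length, divided into $n$ links, with $\kappa_i=1$ and $\omega_i=\iota_i=1/n$. Another is a tree of depth $h$ with any number of branches, with $\omega_i=1/h$, $\kappa_i=m_i$ and $\iota_i=\tau_i$. In both, the authority condition in Assumption~\ref{as:reg}(ii) holds for $B\ge2$ if there is no friction and $g_0$ has Euclidean length at most $1/2$.

In contrast, if a serial arm is lengthened by adding joints of a fixed speed, then $B$ generally grows with $n$. Theorem~\ref{th:kernel} gives no polynomial bound for such a family. Theorem~\ref{th:conflict} still does, provided the data are polynomially bounded.

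\subsection{Scenario 2: A Gantry among Obstacles}

By the sparsification lemma \cite{IPZ}, ETH implies that 3-SAT with $n_v$ variables and $n_c$ clauses cannot be decided in time $2^{o(n_v+n_c)}$.

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
A first link slides along one coordinate axis, with position $q_1$. It carries a second link that slides along another axis, with position $q_2$. This carries $n_c$ fingers that slide along the third axis, with positions $z_j$. All masses are $1$, and there is no gravity or friction. The inertia matrix is diagonal, and we choose the $\tau_i$ so that $\ddot q=u$. All joint ranges are $[-1,1]$.

Given a formula, put
\[
\Delta=\frac1{8(n_v+1)},\qquad \rho=\frac{\Delta^2}{64},\qquad I_k=\Big[k\Delta-\frac\Delta4,\ k\Delta+\frac\Delta4\Big]\quad(1\le k\le n_v).
\]
The obstacle for the second link is $\{q_2=0,\ q_1\in\bigcup_kI_k\}$. The obstacle for finger $j$ consists of the half-plane $\{q_1=1/8,\ z_j\le0\}$ and the plane $\{z_j=0\}$ with one door removed for each literal of clause $j$. For a literal on variable $k$, the door is the set where $q_1$ is interior to $I_k$ and $q_2$ is strictly positive or strictly negative, according to the sign of the literal.

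Each constraint function is the distance to the obstacle in the maximum norm, minus $\rho/2$. These functions are piecewise linear, $1$-Lipschitz and computable in polynomial time. Thus $B=1$ and $R=O(n_c)$. The initial state $x$ has $q_1=q_2=0$, all $z_j=-\rho$, $v_1=1/2$, and all other velocities zero. Let $\eps=\rho/2$.

Suppose that $x\in\K_0$, and take a safe solution. Since $v_1(t)\ge1/2-t$, the coordinate $q_1$ increases strictly until it first reaches $1/8$. While it crosses $I_k$, the coordinate $q_2$ cannot vanish, and its sign assigns a value to variable $k$. When $q_1=1/8$, every $z_j$ must be positive. Each finger has therefore passed through a door, and the assignment satisfies every clause.

Conversely, take a satisfying assignment. Keep $v_1=1/2$ until $q_1=1/8$, and then brake with $u_1=-1/2$, stopping at $3/8$. A rest-to-rest move of length at most $2\rho$ can be made in time $\Delta/2$ with acceleration at most $32\rho/\Delta^2=1/2$. In that time $q_1$ advances by $\Delta/4$.

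While $|q_1-(k-\frac12)\Delta|\le\Delta/8$, move $q_2$ to $\pm\rho$ according to the value of variable $k$. For each clause $j$, choose a true literal, say on variable $k$, and move $z_j$ from $-\rho$ to $\rho$ while $|q_1-k\Delta|\le\Delta/8$. Since $\Delta/8\ge\rho$, every distance to an obstacle stays at least $\rho$. Also $|u|,|v|\le1/2$. Hence $x\in\K_\eps$.

Problem~\ref{pr:kernel} thus decides the formula, with $n=n_c+2$ and $\eps^{-1/2}=\Theta(n_v)$. The claim follows.
\end{proof}

\subsection{Scenario 3: General Euler-Lagrange Systems}

H{\aa}stad's theorem \cite{Hastad} implies the following for formulas with three literals per clause. It is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than $9/10$ of the clauses.

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Let $\ell=10^{-8}$. By taking disjoint copies of the formula, we may assume that each variable occurs in at most a fraction $\ell$ of the clauses. Make variable $k$ true independently with probability $(1+\sin(q_k/\ell))/2$, and let $\psi(q_1,\dots,q_{n_v})$ be the expected fraction of satisfied clauses. The maximum of $\psi$ is $1$ in the first case and at most $9/10$ in the second. We have $|\partial_k\psi|\le1/2$. Since $\psi$ is an average of smooth functions of at most three coordinates, its first three derivatives have absolute bounds.

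Add a coordinate $q_0$, and take $M=I$ and the potential $q_0\psi/4$. The equations are
\[
\ddot q_0=u_0-\psi/4,\qquad \ddot q_k=u_k-q_0\,\partial_k\psi/4 .
\]
The position limits are $-1\le q_0\le0.101$ and $|q_k|\le1$. Then $|g|\le1/4$ on $\Q$, so the stated bounds hold with an absolute $B$. Start from the state $x$ with $q=0$, $v_0=1/2$, and all other velocities zero.

In the second case, $q_0$ decelerates at a rate of at most $1.225$. It travels at least $1/(8\cdot1.225)>0.102$, so $x\notin\K_0$.

In the first case, let $\eps=10^{-4}$. Keep $v_0=1/2$ while moving each $q_k$ to $\pm\pi\ell/2$ according to a satisfying assignment. With accelerations $\pm1/2$, this takes time $2\sqrt{\pi\ell}$. Now $\psi=1$. Hold the $q_k$, brake with $u_0=-(1-\eps)$, and then remain at rest. The distance travelled is
\[
\sqrt{\pi\ell}+\frac1{8(1.25-\eps)}<0.101-\eps ,
\]
so $x\in\K_\eps$. This proves the claim for Problem~\ref{pr:kernel}.

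For Problem~\ref{pr:conflict}, take the single barrier function $b_1=v_0+1$, with $\beta_1$ the identity and $\D_0=\Q\times\V$. The minimum of $m$ is $1-\frac14\max\psi$. This is $0.75$ in the first case and at least $0.775$ in the second. The choice $\eta=0.76$, $\eps=10^{-4}$ distinguishes them.
\end{proof}

\section{Conclusion}

In this paper, we showed that the tree structure of a rigid robot removes the exponential dependence on the number of joints from two safety problems, given polynomially bounded data and constraints on single links. Conflict between ZCBFs can be tested in time polynomial in the number of joints and the inverse tolerance. Under full actuation and uniform bounds, a sampled-data filter covers every state that is viable with a fixed margin, at polynomial cost per sample. Under ETH, its exponent is optimal up to logarithmic factors for branching robots among obstacles. Neither upper bound extends to general Euler-Lagrange systems unless P${}={}$NP. Open problems include reducing the exponents to practical values, handling self-collision, and determining the complexity of the kernel for serial arms with box constraints alone.

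\begin{thebibliography}{99}

\bibitem{Ames} A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and P.~Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{Proc. European Control Conference}, 2019.

\bibitem{SD} W.~Shaw Cortez and D.~V. Dimarogonas, ``Safe-by-design control for Euler-Lagrange systems,'' arXiv:2009.03767, 2020.

\bibitem{BP} J.~Breeden and D.~Panagou, ``Compositions of multiple control barrier functions under input constraints,'' arXiv:2210.01354, 2022.

\bibitem{AAC} M.~Alyaseen, N.~Atanasov, and J.~Cort\'es, ``Safe control of second-order systems with linear constraints,'' arXiv:2503.10953, 2025.

\bibitem{TD} X.~Tan and D.~V. Dimarogonas, ``Compatibility checking of multiple control barrier functions for input constrained systems,'' arXiv:2209.02284, 2022.

\bibitem{Dai} H.~Dai, C.~Jiang, H.~Zhang, and A.~Clark, ``Verification and synthesis of compatible control Lyapunov and control barrier functions,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2024.

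\bibitem{MTA} S.~S. Mousavi, X.~Tan, and A.~D. Ames, ``From vertices to convex hulls: Certifying set-wise compatibility for CBF constraints,'' arXiv:2601.12885, 2026.

\bibitem{SP} P.~Saint-Pierre, ``Approximation of the viability kernel,'' \emph{Applied Mathematics and Optimization}, vol.~29, 1994.

\bibitem{MBT} I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin, ``A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, 2005.

\bibitem{Chen} M.~Chen, S.~L. Herbert, M.~S. Vashishtha, S.~Bansal, and C.~J. Tomlin, ``Decomposition of reachable sets and tubes for a class of nonlinear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, 2018.

\bibitem{VBOC} A.~La Rocca, M.~Saveriano, and A.~Del Prete, ``VBOC: Learning the viability boundary of a robot manipulator using optimal control,'' arXiv:2305.07535, 2023.

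\bibitem{Lunardi} G.~Lunardi, E.~Fontanari, M.~Saveriano, and A.~Del Prete, ``Beyond terminal constraints: Reliable robot control with learned safe sets,'' arXiv:2611.06196, 2026.

\bibitem{DX} B.~R. Donald and P.~G. Xavier, ``Provably good approximation algorithms for optimal kinodynamic planning for Cartesian robots and open-chain manipulators,'' \emph{Algorithmica}, vol.~14, 1995.

\bibitem{H80} J.~M. Hollerbach, ``A recursive Lagrangian formulation of manipulator dynamics and a comparative study of dynamics formulation complexity,'' \emph{IEEE Transactions on Systems, Man, and Cybernetics}, vol.~10, 1980.

\bibitem{BM} D.~Bienstock and G.~Mu\~noz, ``LP formulations for mixed-integer polynomial optimization problems,'' arXiv:1501.00288, 2015.

\bibitem{KLY} S.~Kang, G.~Liu, and H.~Yang, ``Global contact-rich planning with sparsity-rich semidefinite relaxations,'' arXiv:2502.02829, 2025.

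\bibitem{H84} J.~M. Hollerbach, ``Dynamic scaling of manipulator trajectories,'' \emph{Journal of Dynamic Systems, Measurement, and Control}, vol.~106, 1984.

\bibitem{Veliov} V.~M. Veliov, ``On the time-discretization of control systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~35, 1997.

\bibitem{WZ} K.~P. Wabersich and M.~N. Zeilinger, ``A predictive safety filter for learning-based control of constrained nonlinear dynamical systems,'' \emph{Automatica}, vol.~129, 2021.

\bibitem{Bastani} O.~Bastani, ``Safe reinforcement learning with nonlinear dynamics via model predictive shielding,'' in \emph{Proc. American Control Conference}, 2021.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{Journal of Computer and System Sciences}, vol.~63, 2001.

\bibitem{Hastad} J.~H{\aa}stad, ``Some optimal inapproximability results,'' \emph{Journal of the ACM}, vol.~48, 2001.

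\end{thebibliography}
\end{document}
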